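# Tight Bounds on the Query Complexity of Optimizing Additively Separable Functions with Bounded Integer Subfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many function evaluations a randomized algorithm needs to maximize an order-k additively separable function on strings of length ℓ, when the linkage is unknown, $k\le\ell^{1/5}$, and the subfunctions take values in {0, …, W} for a constant W ≥ 10. For fixed k there is a threshold. If k ≤ 5 the answer is Θ(ℓ/ln ℓ), as if the linkage were known. If k ≥ 6 it is Θ(ℓ), the cost of discovering the linkage, and on a suitable random function every successful optimizer acquires Ω(ℓ ln ℓ) bits of information about the linkage. For $6\le k\le\ell^{1/5}$ the answer is $\Theta(\ell+2^k\ell/(k\ln\ell))$. For fixed k ≥ 6 we also give tight bounds for every additive error up to ℓ/4.

## 1 Introduction

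The theory of competent genetic algorithms [9] is built around functions

$$f(s)=\sum_i f_i(s)$$

whose subfunctions depend on disjoint sets of at most k of the ℓ string positions. A guiding assumption of that theory, stated explicitly by Streeter [18], is that the main task in optimizing such a function is to discover which positions belong together. This assumption needs proof. An optimum is described by ℓ bits, whereas the linkage takes Θ(ℓ ln ℓ) bits, so an optimizer might find the first while learning almost none of the second. This paper settles when that is possible for subfunctions with bounded integer values, such as the usual trap functions.

Previous work has concentrated on linkage discovery itself. The perturbation tests of [13, 15] use a roughly quadratic number of evaluations, which Streeter [18] reduced to $O(2^k\ell\ln\ell)$. Bounds for overlapping subfunctions followed [3, 4, 5]. Bshouty and Mazzawi [2] showed that a polynomial of constant degree with m terms is determined by O(m ln ℓ/ln m) evaluations, which is O(ℓ) in our setting. Counting perfect matchings shows that this is optimal for linkage discovery for each fixed k ≥ 2. For optimization with fixed k and bounded integer subfunctions, the best lower bound known to us is the Ω(ℓ/ln ℓ) that holds already for k = 1 [6, 8]. Counting the possible optima cannot give more. The randomized lower bound for maximum cut in [16] stops at the same point.

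Let the subfunctions take values in {0, …, W}, where W ≥ 10 is constant. We prove the following for randomized algorithms that succeed with probability at least 2/3. Only evaluations are counted.

- For k ≤ 5, finding a global optimum takes Θ(ℓ/ln ℓ) evaluations (theorem 3). For 2 ≤ k ≤ 5 this is too few to discover the linkage.
- On a certain random function of order 6, every successful optimizer learns a constant fraction of the entropy of the linkage, however many evaluations it makes (theorem 1).
- For fixed k ≥ 6, finding a global optimum takes Θ(ℓ) evaluations. More generally, coming within D of the maximum, for 0 ≤ D ≤ ℓ/4, takes $\Theta\big(\frac{\ell}{\ln\ell}\ln\frac{\ell}{D+1}\big)$ evaluations (theorem 2).
- For $6\le k\le\ell^{1/5}$, finding a global optimum takes $\Theta(\ell+2^k\ell/(k\ln\ell))$ evaluations. If the algorithm is told the positions of each subfunction, the first term disappears (theorem 4).

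The closest lower bounds come from communication complexity. Sağlam [17] proved an Ω(m ln m) bound for testing Hamming distance m, and Harms and Riazanov [12] deduced the same bound for m independent tests of distance one. Their instances need not split into small disjoint blocks on O(m) positions, and we do not use their theorems. Our lemma 2 shares with Sağlam's proof the idea of inserting a backward step and counting the outcomes by entropy.

After the definitions below, section 2 outlines the argument. Section 3 proves the lower bound, section 4 matches it, and section 5 treats orders up to five. Section 6 lets k grow with ℓ. Section 7 discusses limitations, and section 8 concludes.

### 1.1 Definitions and Notation

We write s.i for the ith bit of s, and s[S→b] for s with all positions in S set to b. We put $\partial_i f(s)=f(s[i\to1])-f(s[i\to0])$.

**Definition 1.** F(ℓ, k, W) is the set of functions $\sum_i f_i$ on $\{0,1\}^\ell$, where the positions are partitioned into *supports* of size at most k, and $f_i$ maps the bits in the ith support to {0, …, W}. ■

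**Definition 2.** For an integer D ≥ 0, $Q_D(\ell,k,W)$ is the least number of evaluations with which a randomized algorithm can, for every f ∈ F(ℓ, k, W), return with probability at least 2/3 a string s such that f(s) ≥ max f − D. ■

**Definition 3** (following [18]). Positions i and j are *linked* if $\partial_i f$ depends on s.j. Equivalently, some monomial of the multilinear expansion of f contains both. The connected components of this relation are the *linkage groups*, or simply *groups*, and Γ is the partition that they form. A set of positions is *free* if no two of its members are linked. ■

Collecting monomials gives $f=f(0)+\sum_{\gamma\in\Gamma}f_\gamma$. If f ∈ F(ℓ, k, W), each group γ has at most k positions, and the values of $f_\gamma$ are integers that differ by at most W.

Throughout, W ≥ 1 is constant and ℓ is large. Hidden constants may depend on W, and in sections 4 and 5 also on k. Entropy H and mutual information I use natural logarithms. We use the following bound of Erdős [7]. If a linear form has Z ≥ 1 nonzero coefficients, the probability that it takes a given value on a uniformly random string is at most

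$$\min(1/2,\;Z^{-1/2}).\tag{1}$$

## 2 Overview of the Argument

Our algorithms color the positions at random and find all the derivatives $\partial_i f(s)$ at once by coin weighing. If a group has no repeated color, each of its positions can be assigned the group's subfunction, written in terms of colors. This determines an optimal bit for the position without revealing who its partners are.

The difficulty is a group with repeated colors that imitates several smaller groups. With at most five positions, only one such imitation passes our simple consistency checks: four positions can pose as two pairs. These can be exposed by hashing.

With six positions a group can pose as three pairs, and no cheap test exposes it. The values seen by an algorithm are linear constraints on the coefficients of f. Suppose that they leave a pair's partners uncertain. Then we can rematch that pair within one half of the problem, and also within the other half. By linearity, making both changes at once again satisfies the constraints. The result contains a group of size six and has a different optimum.

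## 3 A Lower Bound for Order Six

Lemma 1 concerns the hard functions, lemma 2 counts the rematchings just described, and theorem 1 turns this count into a bound on information. Let n = ⌊ℓ/2⌋. If ℓ is odd, our functions ignore the last position.

**Definition 4.** A square matrix *has g double stars* if, after permuting its rows and columns, it is block diagonal with g blocks equal to

$$\begin{pmatrix}-1&1&1\\1&0&0\\1&0&0\end{pmatrix}$$

and all other blocks, called *pairs*, equal to (1). Let $\mathcal A_g$ be the set of such n × n matrices. For $x,y\in\{0,1\}^n$, let

$$f_A(x,y)=3x^{\mathsf T}Ay+3\sum_i(1-x.i)-\sum_j y.j .$$

The string (x, y) *marks* row i if x.i = 1, and it marks a block if it marks one of its rows. ■

There are r!·r(r−1)(r−2)/4 matrices of size r with one double star. Choosing g double stars first, and putting r = n − 3g, we obtain

$$(g+1)\,|\mathcal A_{g+1}|=|\mathcal A_g|\,r(r-1)(r-2)/4.\tag{2}$$

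**Lemma 1.** If $A\in\mathcal A_g$, then $f_A\in F(\ell,6,10)$ and each block of A is a linkage group. For a string within D of the maximum, the marked pairs and the unmarked double stars number at most D in total.

*Proof:* The links are the nonzero entries of A. A pair contributes 3, 2, 0, 2 at (x, y) = 00, 01, 10, 11. The contribution of a double star has the following least and greatest values as y varies.

| x.2 + x.3 | 0 | 1 | 2 |
|---|---|---|---|
| x.1 = 0 | 6, 9 | 4, 8 | 1, 8 |
| x.1 = 1 | 2, 10 | 2, 7 | 0, 6 |

So each marked pair and each unmarked double star loses at least 1. ■

**Lemma 2.** Let q ≥ 1 and $q^4\le r/60$. Suppose that an affine space L of real r × r matrices contains $N\ge r!\,q^{-r}$ permutation matrices. Then L contains at least $Nr^3/(120q^4)$ matrices with one double star.

*Proof:* We identify a matching between rows and columns with its 0/1 matrix. Call two matchings *similar* if they cover the same rows and columns and their difference lies in the linear space parallel to L. Let a = ⌊(r−1)/2⌋ and b = r − 1 − a, so that a+1 and b+1 are both at least r/2.

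A *split* is a triple (z, P, P′) of matchings with 1, a and b edges whose sum is a permutation matrix in L. There are $Nr\binom{r-1}{a}$ splits. Two splits have the same *type* if their edges z are equal and their matchings P are similar. Their matchings P′ are then similar too. For a given type, let u, U, v, V be the numbers of matchings similar to P, P+z, P′, P′+z respectively. The type contains exactly uv splits.

Exactly U − u matchings M are similar to P+z and avoid z. Exactly V − v matchings M′ are similar to P′+z and avoid z. For any such M and M′, the matrix

$$M+M'-z$$

lies in L and has one double star, whose negative entry is at z. The triple (z, M, M′) determines the type. A given matrix arises from at most $4\binom{r-3}{a-1}$ triples, because M must take one of the two positive entries in the row of z, one of the two in its column, and a−1 pairs.

Let X = U/u and Y = V/v for a uniformly random split, and let N′ be the number of matrices in L with one double star. Summing (U−u)(V−v) over the types gives

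$$4\binom{r-3}{a-1}N'\;\ge\;Nr\binom{r-1}{a}\,\mathbf E[(X-1)(Y-1)].$$

The ratio of the two binomial coefficients is (r−1)(r−2)/(ab) ≥ 2. Therefore

$$N'\ge\tfrac12Nr\,\mathbf E[(X-1)(Y-1)].\tag{3}$$

Now condition on P′. The matching $M_0=P+z$ is then uniform among U similar matchings, and z is a uniform edge of $M_0$. Let $p_{ij}$ be the conditional probability that $M_0$ contains (i, j). Then z = (i, j) with probability $p_{ij}/(a+1)$, and in that case $X=1/p_{ij}$. At most $(a+1)^2$ of the $p_{ij}$ are positive, so $\mathbf E[X]\le a+1$. Subadditivity of entropy over the rows of $M_0$ gives

$$\mathbf E[\ln X\mid P']=\frac1{a+1}\sum_{i,j}p_{ij}\ln\frac1{p_{ij}}\ge\frac{\ln U}{a+1}.$$

The pair $(M_0,P')$ is uniform on $N\binom rb$ values, and P′ takes at most $\binom rb r!/(a+1)!$ values. Hence

$$\mathbf E[\ln U]=H(M_0,P')-H(P')\ge\ln\big((a+1)!\big)-r\ln q.$$

Using $m!\ge(m/e)^m$, we get $\mathbf E[\ln X]\ge\ln(r/(2eq^2))$. By symmetry the same bound holds for Y, and $\mathbf E[Y]\le b+1$. Jensen's inequality gives $\mathbf E[XY]\ge r^2/(4e^2q^4)$. Thus

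$$\mathbf E[(X-1)(Y-1)]\ge\frac{r^2}{30q^4}-r\ge\frac{r^2}{60q^4},$$

and the lemma follows from (3). ■

The *record* τ of a run is the list of strings evaluated, together with their values. We write ω for the algorithm's random bits.

**Theorem 1.** Let g = ⌊n/6⌋ and let A be uniform in $\mathcal A_g$. Suppose that an algorithm returns a string within D of the maximum of $f_A$ with probability at least 2/3. Then

$$H(\tau\mid\omega)\ge\frac n{32}\ln\frac{n}{10^5(D+1)}-1
\qquad\text{and}\qquad
I(\Gamma;\tau\mid\omega)\ge H(\tau\mid\omega)-g\ln9 .$$

In particular, if D = 0 the record carries Ω(ℓ ln ℓ) information about Γ.

*Proof:* The record is a function of A and ω. Given Γ, there are at most $9^g$ possibilities for A. This proves the second inequality.

For the first, define q > 0 by $q^4=n/(10^5(D+1))$. We may assume that q > 1, and hence that D ≤ n/4. Fix ω, so that τ determines the output. For each s the value $f_A(s)$ is an affine function of A. The real matrices that produce a given record therefore form an affine space.

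Let the *τ-core* of a matrix consist of all its double stars, together with the pairs marked by the output of τ. Divide $\mathcal A_g$ into classes according to the record τ and the τ-core B. Let r be the number of rows outside B. The class (τ, B) consists of the matrices B ⊕ P, where P ranges over the permutation matrices in an affine space of r × r matrices.

Call a class *good* if at most D blocks of B are marked pairs or unmarked double stars. In a good class, r ≥ n − 3g − D ≥ n/4. By lemma 1 the algorithm succeeds only on good classes. Call a good class *large* if it has at least $r!\,q^{-r}$ members, and *small* otherwise.

*Large classes.* Lemma 2 applies because $q^4\le n/10^5\le r/60$. So a large class of size N yields at least $N(n/4)^3/(120q^4)$ matrices $A'\in\mathcal A_{g+1}$ that extend B and have record τ.

Each such A′ determines τ. The core B is obtained from the τ-core of A′ by deleting one unmarked double star, and A′ has at most D+1 of these. So at most D+1 classes yield the same A′. By (2), $|\mathcal A_{g+1}|\le1.5n^2|\mathcal A_g|$. The probability that A lies in a large class is therefore at most

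$$(D+1)\cdot1.5n^2\cdot\frac{120q^4}{(n/4)^3}=\frac{11520}{10^5}<\frac16 .$$

*Small classes.* Fix τ. Each core B has r! completions B ⊕ P in $\mathcal A_g$, all with τ-core B. So the numbers r! sum to at most $|\mathcal A_g|$ as B varies. The probability that A has record τ and lies in a small class is thus at most $q^{-n/4}$.

Let $p_\omega$ be the probability that A lies in a small class. Conditioning on whether it does, we find for this ω that

$$H(\tau)\ge p_\omega\ln(p_\omega q^{n/4})\ge p_\omega\frac n4\ln q-1.$$

The average of $p_\omega$ is at least 2/3 − 1/6 = 1/2. Averaging over ω completes the proof. ■

**Corollary 1.** Let 0 ≤ D ≤ ℓ/4. Then $Q_D(\ell,k,W)=\Omega(\ell/\ln\ell)$ for all k ≥ 1, even if the supports are given. If k ≥ 6 and W ≥ 10, then

$$Q_D(\ell,k,W)=\Omega\Big(\frac{\ell}{\ln\ell}\ln\frac{\ell}{D+1}\Big).$$

*Proof:* The first bound is the classical one [8]. Let f count agreements with a hidden uniform string. For fixed ω, an algorithm making Q evaluations has at most $(\ell+1)^Q$ outputs. By Hoeffding's inequality, each output is within ℓ/4 of the maximum for at most a fraction $e^{-\ell/8}$ of the hidden strings.

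This also proves the second bound when ℓ/(D+1) is below any given constant. Otherwise we use theorem 1. Since $f_A$ takes values in {0, …, 4n}, we have $H(\tau\mid\omega)\le Q\ln(4n+1)$. ■

## 4 Optimizing Without Discovering Linkage

In this section and the next, k is fixed and f ∈ F(ℓ, k, W). Lemmas 3 and 4 show how to measure many derivatives at once. Lemma 5 uses them to describe groups in terms of colors, and theorem 2 matches the lower bound.

Let $\psi(d,t)=d\ln(2+t/d)/\ln\ell$, with ψ(0, t) = 0. This function is nondecreasing, concave and homogeneous of degree one, and hence superadditive. For constant ρ < 1 we have $\sum_{j\ge0}\psi(\rho^jd,t)=O(\psi(d,t))$. The first lemma is a standard coin weighing argument [5, 8, 11].

**Lemma 3.** Let $v\in\mathbb Z^t$ have unknown norm $d=\|v\|_1$, where t, d = O(ℓ). With error probability $\ell^{-\omega(1)}$, v can be found from $O(\psi(d,t)+\ell^{1/4})$ sums of subsets of its coordinates.

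*Proof:* Suppose first that we know a bound d on the norm, with $\ell^{1/4}\le d=O(\ell)$. We need subsets such that every nonzero integer vector of norm at most 2d has a nonzero sum on one of them. There are $\exp(O(d\ln(2+t/d)))$ such vectors.

By (1), a vector with at least $\ell^{1/8}$ nonzero coordinates sums to zero on a random subset with probability at most $\ell^{-1/16}$. The other vectors number $\exp(O(\ell^{1/8}\ln\ell))$, and each sums to zero with probability at most 1/2. By a union bound, some family of O(ψ(d, t)) subsets works.

In general, try the bounds $\ell^{1/4},2\ell^{1/4},4\ell^{1/4},\dots$, and check each candidate on $\lceil\ln^2\ell\rceil$ fresh random subsets. ■

By superadditivity, $O(\ell^{0.7})$ vectors of total length t and total norm d can be found from $O(\psi(d,t)+\ell^{0.95})$ sums.

**Lemma 4.** With $O(\ell^{0.7})$ evaluations, and with probability 1 − o(1), we can partition the positions into at most $\ell^{0.7}$ free sets, called *bins*.

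*Proof:* Order the positions at random and cut them into sets of size $\lceil\ell^{1/3}\rceil$, the last possibly smaller. In expectation $O(\ell^{1/3})$ links lie inside sets, so $O(\ell^{2/3})$ positions lie in sets that are not free.

To test a set, choose s uniformly, and put each member in $S_1$, in $S_2$ or in neither with equal probabilities. Writing $s^S$ for s with the bits in S flipped, compute

$$f(s)-f(s^{S_1})-f(s^{S_2})+f(s^{S_1\cup S_2}).$$

This is zero if the set is free. In general it is a sum of independent terms, one for each group. If the set contains a link, one of these terms is zero with probability at least $6^{-k}$ and nonzero with probability at least $6^{-k}$. The sum is then nonzero with probability at least $6^{-k}$.

Test each set $\lceil\ln^2\ell\rceil$ times, and break the sets that fail into singletons. Markov's inequality bounds the number of bins. ■

From now on we assume that the bins have been found. If S is free, then

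$$f(s[S\to1])-f(s[S\to0])=\sum_{i\in S}\partial_if(s).\tag{4}$$

So lemma 3 finds $\partial_if(s)$ for any n positions with $O(n/\ln\ell+\ell^{0.95})$ evaluations.

Our algorithms make polynomially many calls to subroutines that err with probability $\ell^{-\omega(1)}$. We analyze the run in which each such call is given its correct answer. It agrees with the real run with probability 1 − o(1).

**Definition 5.** Let U be a union of groups, and let χ: U → {1, …, q} be a coloring, with q ≥ 2. A group is *rainbow* if its colors are distinct. For $z\in\{0,1\}^q$, the string z∘χ has bit z.χ(i) at each i ∈ U, and 0 elsewhere.

A *profile* of position i is a pair (C, φ). Here C is a set of at most k colors that includes χ(i), and $\varphi:\{0,1\}^C\to\{-W,\dots,W\}$ satisfies φ(0) = 0 and has C as its only linkage group. We require that

$$\partial_if(z\circ\chi)=\partial_{\chi(i)}\varphi(z)\quad\text{for all }z.\tag{5}$$

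The profile *recommends* for i the bit that the lexicographically first maximizer of φ gives to χ(i). ■

The next lemma uses color refinement, the method by which processors in an anonymous network learn their surroundings (see [1]).

**Lemma 5.** Let n = |U|. With $O((n/\ln\ell+\ell^{0.95})\ln q)$ evaluations we can give each position of U either a profile or the symbol ⊥, so that every position of a rainbow group γ receives $(\chi(\gamma),f_\gamma)$, with variables renamed by their colors.

*Proof:* Let c be a coloring with p ≥ 2 available colors. The function $d_i^c(z)=\partial_if(z\circ c)$ depends on fewer than k bits of z. By a union bound, some set of O(ln p) strings z shows every pattern on every set of at most 2k colors. Two functions that each depend on fewer than k bits are equal if they agree on this set. So the derivatives at O(ln p) strings determine all the $d_i^c$.

Put $c_0=\chi$ and $c_{j+1}(i)=(c_j(i),d_i^{c_j})$ for j < k. Each $c_j$ has $q^{O(1)}$ available colors, so we can compute $c_k$ within the stated budget.

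If i lies in a rainbow group γ, then $d_i^{c_j}$ depends on exactly the $c_j$-colors of the positions linked to i. So $c_{j+1}(i)$ reveals those colors, as well as $c_j(i)$. By induction, $c_k(i)$ reveals the $c_1$-colors of all positions within k−1 links of i, which is all of γ. These give χ(γ) and every derivative of $f_\gamma$, and hence $f_\gamma$.

Apply this decoding to every position, and output ⊥ when it does not produce a profile. Condition (5) can be checked because $d_i^{c_0}$ is known. ■

**Theorem 2.** For fixed k ≥ 6 and W ≥ 10, and for 0 ≤ D ≤ ℓ/4,

$$Q_D(\ell,k,W)=\Theta\Big(\frac{\ell}{\ln\ell}\ln\frac{\ell}{D+1}\Big).$$

In particular, $Q_0(\ell,k,W)=\Theta(\ell)$.

*Proof:* The lower bound is corollary 1. For the upper bound, color all positions independently and uniformly with q = ⌈10kWℓ/(D+1)⌉ colors. Apply lemma 5 and return the recommended bits, using 0 for ⊥.

Every rainbow group is set optimally. The expected number of other groups is at most kℓ/(2q), and each loses at most W. The total loss is an integer with mean at most (D+1)/20, so it exceeds D with probability at most 1/20. ■

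## 5 Optimizing Functions of Order at Most Five

We now use a constant number of colors, locate the groups that are not rainbow, and set them aside for another attempt. Lemma 6 gives the search procedure and lemma 7 identifies the one kind of group that escapes it. Figure 1 and lemma 8 deal with that kind, and figure 2 and theorem 3 give the whole algorithm. Throughout, U is a union of groups and n = |U|.

**Lemma 6.** Let $S_1,\dots,S_m$ be disjoint free subsets of U, with $m=O(\ell^{0.7})$, and let $T_1,\dots,T_m\subseteq U$. Call $i\in S_\alpha$ *wanted* if it is linked to a member of $T_\alpha$. If d positions are wanted, they can be found with an expected $O(\psi(d,n)+\ell^{0.96})$ evaluations and error probability $\ell^{-\omega(1)}$. The same bounds hold for finding the union of the groups that meet a given set of d positions.

*Proof:* Make $\lceil\ln^2\ell\rceil$ trials. In each trial, for each α, choose s uniformly and obtain s′ by resampling the bits in $T_\alpha$. Use (4) and lemma 3 to compute $\partial_if(s)-\partial_if(s')$ for the positions of $S_\alpha$ that have not yet been found.

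These differences are bounded by 2W. They vanish at positions that are not wanted, and are nonzero with probability at least $4^{-k}$ at each wanted position. After j trials, at most $(1-4^{-k})^jd$ wanted positions remain in expectation. Concavity of ψ and summation over j give the cost.

For the last claim, repeat k−1 times the step of adding all positions linked to the current set T. Here every $T_\alpha$ is T, and the $S_\alpha$ are the bins restricted to U∖T. Each step finds at most kd positions. ■

Given the output of lemma 5, call a group *inconsistent* if it contains a position with ⊥, two linked positions with different profiles, or two linked positions with the same color. A rainbow group is always consistent.

**Lemma 7.** Let k ≤ 5, and let γ be a consistent group that is not rainbow. Then its positions share a profile (C, φ) with |C| = 2, and γ has two positions of each color. The quadratic coefficients between the two colors form a matrix

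$$\begin{pmatrix}a&w-a\\w-a&a\end{pmatrix},\qquad a\notin\{0,w\},$$

where w ≠ 0 is the quadratic coefficient of φ.

*Proof:* The positions share a profile because γ is connected. Any two positions in a monomial are linked, so they have different colors. Let $n_c$ be the number of positions of γ with color c.

Let M ⊆ C be a monomial of φ with coefficient $a_M\ne0$, and let c ∈ M. For each i ∈ γ of color c, equation (5) says that the monomials of $f_\gamma$ that contain i and have color set M have coefficients summing to $a_M$. Summing over i shows that $n_ca_M$ is the total coefficient of all monomials of $f_\gamma$ with color set M. So $n_c$ is constant on M. As C is a single linkage group of φ, $n_c$ is constant on C.

This constant is at least 2 because γ is not rainbow. Also |C| ≥ 2, because γ contains a link. Since |γ| ≤ 5, both numbers equal 2. By (5), every row and column of the matrix sums to w. Finally, a ∉ {0, w} because γ is connected. ■

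We call such a group a *square*. Call an entry *telltale* if its value b satisfies b + jw ∉ {0, w} for all integers j ≥ 0. Every square has two telltale entries. Indeed, if w does not divide a we can take b = a, and otherwise one of a/w and (w−a)/w is at least 2.

Fix a profile with two colors, and consider a collection of consistent groups with that profile. Regard the positions of one color as rows and those of the other as columns. Each group is either a square or a *pair* with the single entry w. By "entry" we always mean a nonzero quadratic coefficient.

The rows form a free set, and so do the columns. Identifying sets with their indicator strings, the entries in rows X and columns Y therefore sum to

$$f(X\cup Y)-f(X)-f(Y)+f(\emptyset).\tag{6}$$

```
Procedure PEEL(rows, columns, w):
1. t := ⌈√(pn)⌉. Give each row and each column an independent uniform
   label in {1,...,t}. An entry lies in the cell indexed by the labels
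   of its row and its column.
2. Compute the t × t table of the sums of the entries in each cell.
3. While some cell has a sum outside {0, w}:
     Find all groups that have an entry in such a cell.
     Set these groups aside and subtract their entries from the table.
```

**Fig. 1.** Procedure PEEL, which removes squares. Here p ≥ 32 is a constant. Peeling a hash table in this manner is a familiar technique [10].

**Lemma 8.** Let ρ = 16/p. PEEL can be carried out with an expected $O(n/\ln\ell+\ell^{0.97})$ evaluations. It sets aside at most ρn pairs in expectation. Each square survives with probability $O(n^{-1/2})$.

*Proof:* A *chain* is a sequence of distinct groups in which consecutive groups have entries in a common cell. Reveal the labels one group at a time. A given sequence of j distinct groups is a chain with probability at most $(16/t^2)^{j-1}$. So the expected number of chains of length j is at most $n\rho^{j-1}$. A pair can be set aside only if it begins a chain of length 2, which proves the second claim.

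*Cost.* Apply lemma 3 to each row of the table, using (6). The table has size O(n) and norm O(n), so step 2 costs $O(n/\ln\ell+\ell^{0.95})$.

Suppose that round j of the loop removes $d_j$ groups. Lemma 6 finds them: $S_\alpha$ consists of the remaining rows with label α, and $T_\alpha$ consists of the columns with a label β for which cell (α, β) has a sum outside {0, w}. The table of the removed entries has norm $O(d_j)$, and lemma 3 finds it. So the round has expected cost $O(\psi(d_j,n)+\ell^{0.96})$.

A group removed in round j > 1 has an entry in a cell whose sum changed in round j−1. By induction it ends a chain of length j. Hence $\mathbf E[d_j]\le n\rho^{j-1}$, and the expected number of rounds is O(ln ℓ). Concavity of ψ now gives the first claim.

*Survival.* At termination every cell has sum 0 or w. A telltale entry of a surviving square must then share its cell with another entry of a surviving square.

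Suppose that square $\gamma_1$ survives, and choose a telltale entry $b_1$ of it. If $b_1$ shares its cell with an entry $e_2$ of a new surviving square $\gamma_2$, choose a telltale entry $b_2\ne e_2$ of $\gamma_2$, and continue. Make the choices of telltale entries by a fixed rule. Eventually some $b_j$ shares its cell with a different entry e of one of $\gamma_1,\dots,\gamma_j$.

For given $\gamma_1$ and j, there are at most $(4n)^{j-1}4j$ choices of $e_2,\dots,e_j,e$. The first j−1 coincidences have probability $t^{-2(j-1)}$. They involve only the labels of $\gamma_1,\dots,\gamma_{j-1}$ and those of the row and column of $e_j$. Reveal these labels, or none if j = 1.

The last coincidence then has probability at most 1/t. If e lies in an earlier square, this is because $b_j$ has an unrevealed label. If e lies in $\gamma_j$, then the two rows or the two columns of $\gamma_j$ must have equal labels, and at most one of each has been revealed. So $\gamma_1$ survives with probability at most

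$$\sum_{j\ge1}(4/p)^{j-1}\,4j/t=O(n^{-1/2}).\qquad■$$

```
Procedure OPTIMIZELOWORDER(f):
1. Find the bins. U := {1,...,ℓ}.
2. While n := |U| exceeds √ℓ:
   2.1. Color U independently and uniformly with 40 colors.
        Compute profiles by lemma 5.
   2.2. Set aside all inconsistent groups.
   2.3. For each profile with two colors, run PEEL three times
        on the remaining groups with that profile.
   2.4. Record the recommended bit of each position not set aside.
   2.5. U := the positions set aside.
3. Give the positions of U distinct colors, compute profiles,
   and record the recommended bits.
4. Return the recorded bits.
```

**Fig. 2.** Procedure OPTIMIZELOWORDER, for k ≤ 5.

**Theorem 3.** For 1 ≤ k ≤ 5 and fixed W ≥ 1, $Q_0(\ell,k,W)=\Theta(\ell/\ln\ell)$.

*Proof:* The lower bound is corollary 1. For the upper bound, consider one iteration of step 2. There are O(1) possible profiles.

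To carry out step 2.2, split each bin by color and profile to form the sets $S_\alpha$. Let $T_\alpha$ consist of the positions with the same color as $S_\alpha$ or with a different profile. Apply lemma 6, add the positions with ⊥, and find the union of the groups that meet the resulting set. By lemmas 5, 6 and 8, the iteration has expected cost $O(n/\ln\ell+\ell^{0.97})$.

A group fails to be rainbow with probability at most 10/40, so such groups contain at most n/4 positions in expectation. The only other groups set aside are pairs. The number of calls to PEEL is bounded independently of p, so we can choose p to make these pairs contain at most n/4 positions in expectation.

Thus each iteration at least halves |U| in expectation. The expected number of iterations is O(ln ℓ), and the expected sum of the values of n is at most 2ℓ. Step 3 costs $O(\ell^{0.95}\ln\ell)$. The total expected cost is O(ℓ/ln ℓ).

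In one iteration, the probability that some square survives three calls to PEEL is $O(n\cdot n^{-3/2})=O(\ell^{-1/4})$. So with probability 1 − o(1) this never happens. By lemma 7, bits are then recorded only for rainbow groups, and the returned string is globally optimal. Stopping at ten times the bound on the expected cost adds at most 1/10 to the failure probability. ■

## 6 Optimizing Functions of Growing Order

In this section hidden constants do not depend on k. Following Erdős and Rényi [8], we show that random evaluations determine f. Lemma 9 counts the functions close to f, and lemma 10 bounds the chance that a competitor agrees with f at a random string. Let $K=2^k$, and for uniform s let

$$\mu(h)=\sum_i\Pr[\partial_ih(s)\ne0].$$

**Lemma 9.** Let f ∈ F(ℓ, k, W) and m ≥ 1/K. At most $\exp(O(kKm\ln\ell))$ functions g ∈ F(ℓ, k, W) satisfy μ(f−g) ≤ m. If g ∈ F(ℓ, k, W) and f−g is not constant, then μ(f−g) ≥ 1/K.

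*Proof:* A nonzero multilinear polynomial of degree at most k is nonzero with probability at least 1/K, as one sees by fixing the variables outside a monomial of largest degree. This proves the last claim.

It also shows that if μ(f−g) ≤ m, then f−g depends on a set J of at most Km positions. A group of f that avoids J is also a group of g, and the other groups cover at most kKm positions. So there are $\exp(O(kKm\ln\ell))$ possible linkage group partitions for g.

Fix such a partition, and one qualifying function $g_0$ that has it. For any other such g, write $g-g_0$ as a constant plus a sum of tables $d_\gamma$, one for each group. Normalize each table so that 0 is a most frequent value. For independent uniform s and s′,

$$\Pr[d_\gamma(s)\ne0]\le\Pr[d_\gamma(s)\ne d_\gamma(s')]\le\mu(d_\gamma),$$

where the second inequality follows by replacing the bits of s one at a time. The right sides sum to $\mu(g-g_0)\le2m$. So at most 2Km table entries are nonzero, out of at most Kℓ. Each has O(1) possible values, and g(0) has O(ℓ). This gives the count. ■

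**Lemma 10.** Let f, g ∈ F(ℓ, k, W), h = f−g and μ = μ(h) > 0. For uniform s,

$$\Pr[h(s)\ne0]\ge\frac{\mu}{2\mu+8k^2}
\qquad\text{and}\qquad
\Pr[h(s)=0]\le\frac{16k^2}{\mu}+2\sqrt{\frac k\mu}.$$

*Proof:* Join two positions if they share a group of f or a group of g. This graph has maximum degree at most 2k−2, so it is a union of 2k independent sets. One of these, S, has

$$\nu:=\sum_{i\in S}\Pr[\partial_ih(s)\ne0]\ge\mu/(2k).$$

Let Z be the number of i ∈ S with $\partial_ih(s)\ne0$. Given the bits outside S, h is an affine function of the bits in S with Z nonzero coefficients.

Each indicator counted by Z depends on at most 2k−2 bits, and each bit affects at most two indicators. So each indicator is independent of all but 2k−2 others, and Var Z ≤ 2kν. The second moment inequality gives Pr[Z ≥ 1] ≥ ν/(ν+2k). Chebyshev's inequality gives Pr[Z < ν/2] ≤ 8k/ν. Both claims now follow from (1). ■

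**Theorem 4.** For fixed W ≥ 10 and $6\le k\le\ell^{1/5}$,

$$Q_0(\ell,k,W)=\Theta\Big(\ell+\frac{2^k\ell}{k\ln\ell}\Big).$$

If the algorithm is told the supports, the complexity is $\Theta(2^k\ell/(k\ln\ell))$ for $1\le k\le\ell^{1/5}$.

*Proof: Upper bounds.* We have $2^j/j\le K/k$ for 1 ≤ j ≤ k. So the class has at most $\ell^\ell(W+1)^{K\ell/k}$ members. Evaluate f at $N=\lceil C(\ell+K\ell/(k\ln\ell))\rceil$ independent uniform strings, where C is a large constant. We show that with probability 1 − o(1) no other member g agrees with all these values. This is clear if f−g is constant.

If μ(f−g) ≥ √ℓ, then by lemma 10 each value agrees with probability $O(\ell^{-1/10})$. A union bound over the class excludes all such g.

Every remaining g has m/2 < μ(f−g) ≤ m for some $m=2^j/K\le2\sqrt\ell$ with j ≥ 0. By lemma 10, each evaluation excludes it with probability at least m/(24√ℓ). We have $N/\sqrt\ell\ge K\ell^{0.3}/\ln\ell$ and $k\le\ell^{0.2}$. So by lemma 9 the expected number of survivors for this j is at most

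$$\exp\Big(O(kKm\ln\ell)-\frac{Nm}{24\sqrt\ell}\Big)\le\exp(-2^j\ell^{1/4}).$$

The sum over j is o(1). Thus f is determined, and its maximum can be computed without further evaluations. If the supports are given, the factor $\ell^\ell$ is absent from the count, and the term ℓ can be dropped from N.

*Lower bounds.* Corollary 1 gives Ω(ℓ) for k ≥ 6. For the other term we use the theorem that two parties holding subsets of an N-element set must exchange Ω(N) bits to decide, with shared randomness and error at most 1/3, whether the subsets intersect [14].

Fix m = ⌊ℓ/k⌋ supports of size k, and let f ignore any other positions. Regard each party's subset of a Km-element set as m tables with entries in {0, 1}. Let the subfunctions of f be the sums of corresponding tables. The parties can simulate an evaluation with O(ln ℓ) bits. The subsets intersect exactly when some subfunction equals 2 at a global optimum, and this can be checked with m+1 more bits.

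An optimizer making Q evaluations therefore satisfies O(Q ln ℓ) + m + 1 ≥ Ω(Km). This gives Q = Ω(Kℓ/(k ln ℓ)) once k exceeds a constant. For smaller k, the first bound of corollary 1 gives the same conclusion. Both arguments allow the supports to be known. ■

## 7 Discussion

The proof of theorem 1 uses only the fact that each observation is linear in f. Its conclusion therefore also holds for algorithms that can ask for exact schema averages or Walsh coefficients. It says that an optimizer must learn a constant fraction of the linkage information on one distribution of functions. It does not say that every group must be identified, or that every benchmark of order six is hard. We have not determined the least W for which the threshold appears.

Our upper bounds are statements about the number of evaluations, and we do not propose the algorithms for practical use. Their constants are large, and we claim no space bound like that of [18]. The algorithm of section 6 searches the whole class for a function that fits its observations. All of them need exact function values, so the sensitivity to noise and to weak interactions discussed in [18] remains.

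## 8 Conclusion

We have given tight bounds on the number of evaluations needed to optimize additively separable functions of order at most $\ell^{1/5}$ whose subfunctions take values in {0, …, W}, for constant W ≥ 10. Up to order five, not knowing the linkage costs only a constant factor. For every fixed order from six on, it costs a factor Θ(ln ℓ), and exact optimization is as expensive as linkage discovery, up to a constant factor.
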